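\documentclass[10pt,a4paper,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dist}{\operatorname{dist}}

\title{Turnpike or phase coexistence: a sharp criterion for linear stochastic Volterra equations with completely monotone kernels and quadratic control cost}
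\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the long-horizon optimal control of a linear stochastic Volterra equation in $\R^d$ with a scalar completely monotone kernel, additive noise and a mean-reverting or zero drift. The control is unconstrained and has quadratic cost. The state cost is a Lipschitz perturbation of a quadratic and need not be convex or symmetric. We determine exactly which kernels guarantee a unique optimal stationary regime.

Let $\cH(T)$ be the excess energy of the control that holds the noiseless state at level one until time $T$. If $\liminf_{T\to\infty}\cH(T)/\log T=0$, then for every such cost and every noise level all asymptotically optimal controls have the same long-run statistics. If the lower limit is positive, consider any such cost whose static minimizers are separated by a hyperplane. For small noise, and after a small linear tilt of the cost, there are two optimal controls with different long-run means. In dimension one this covers, up to a linear tilt, every cost with a nonconvex static problem.

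Rough fractional kernels fall in the first case without mean reversion, and in the second case with any amount of it. Their finite-factor Markovian approximations always fall in the first case.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Model problem}

\paragraph{Long-horizon control of Volterra equations.}
The state $y(t)\in\R^d$ solves the stochastic Volterra integral equation (SVIE)
\begin{equation}\label{eq:state}
y(t)=z(t)+\int_0^tK(t-s)\,[c\,y(s)+u(s)]\,ds+g\int_0^tK(t-s)\,dW(s),
\end{equation}
where $K$ is completely monotone and locally square integrable, $c\le0$ and $g>0$. The controller minimizes
\begin{equation}\label{eq:cost}
\cJ_T(u)=\E\Big[\int_0^T\Big(\ell(y(t))+\tfrac12|u(t)|^2\Big)dt+\phi(y(T))\Big].
\end{equation}
We ask whether all good controls behave alike when $T$ is large, that is, whether their time averages are those of one stationary process. This is the \emph{turnpike property}. Without memory, nondegenerate noise enforces it even when $\ell$ has several wells. We find exactly how much memory is needed to destroy it.

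\paragraph{The holding control.}
Let $z=0$, $g=0$ and $d=1$. There is one control that produces $y\equiv1$. It consists of a possible impulse at time zero, followed by a nonincreasing function $L(t)$ with limit $\kappa=(\int_0^\infty K)^{-1}-c\ge0$. Define
\begin{equation}\label{eq:Theta}
\cH(T)=\int_1^T\big(L(t)^2-\kappa^2\big)\,dt,\qquad
\Theta=\liminf_{T\to\infty}\frac{\cH(T)}{\log T}\in[0,\infty].
\end{equation}
The long-run cost per unit time of holding the noiseless state at $x$ is
\begin{equation}\label{eq:U}
U(x)=\ell(x)+\tfrac12\kappa^2|x|^2 .
\end{equation}
We call $U$ the \emph{static cost}.

\subsection{State of the art}

\paragraph{Optimal control of SVIEs.}
Our starting point is the work of Bolli and de Feo \cite{BdF} on equation \eqref{eq:state} with $d=1$. For a fixed horizon, a compact control set and a terminal state cost, they develop dynamic programming from a smoothing estimate. They derive that estimate from the energy of a virtual deterministic control, and its order does not depend on the kernel. The quantity $\cH$ is a long-time counterpart of their energy.

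Other finite-horizon results include the linear-quadratic theory of \cite{AMP} and the weak formulation of \cite{weak}. For controlled diffusions, turnpike theorems are available in the linear-quadratic case \cite{SWY} and without convexity \cite{Con}. We know of no published characterization of the turnpike property for nonconvex Volterra problems.

\paragraph{Long-range order in one dimension.}
Ising chains with couplings $r^{-a}$ order at low temperature for $1<a<2$ \cite{Dy} and for $a=2$ \cite{FS}. The comparison between the energy of a domain wall and its logarithmic entropy is due to Thouless \cite{Th}, with rigorous versions in \cite{SS,FVV}. The closest result to ours is the recent preprint of Wang, Li, Chen and Yao \cite{WLCY}. It identifies logarithmic growth of the energy of a reversed interval as the threshold for order in ferromagnetic Ising chains.

Phase transitions are also known for Gibbs measures on Brownian paths with a double-well potential \cite{OS}, and for certain lattice gases without symmetry and with power-law attraction \cite{Jo}. The Ising arguments use the flip of a two-valued spin, which is not available here. Time and state are continuous, the cost has no symmetry, and for $d\ge2$ the state space has no order.

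\subsection{Our results}

All results hold under Hypothesis \ref{hyp}. In particular $\ell(x)=\frac12\gamma^2|x|^2+\ell_0(x)$ with $\ell_0$ Lipschitz, $\gamma\ge0$ and $\gamma+\kappa>0$.

\paragraph{The criterion.}
\begin{itemize}
\item If $\Theta=0$, the turnpike property holds in every dimension, for every such cost and every noise level (Theorem \ref{thm:turnpike}).
\item Let $\Theta>0$, and suppose that a hyperplane with normal $p$ misses the minimizers of $U$ and has some of them on each side. For all small $g$ there is $h_*=O(g)$ such that the cost $\ell-h_*\langle p,\cdot\rangle$ has two optimal controls on $[0,\infty)$ with different long-run means (Theorem \ref{thm:coex}). Thus the optimal mean is a discontinuous function of the tilt, at a fixed positive noise level.
\item Consequently, the turnpike property holds for all admissible data if and only if $\Theta=0$ (Corollary \ref{cor:iff}).
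\end{itemize}
When $d=1$, the second statement applies to a linear tilt of every cost with nonconvex $U$. Under a stronger integral condition on the kernel, nonconvexity of $U$ suffices in every dimension (Theorem \ref{thm:transient}).

\paragraph{Examples.}
Suppose that $K(t)\asymp t^{-a}$ at infinity. Coexistence is possible exactly for $\frac12\le a\le2$ when $c=0$, and exactly for $0<a\le2$ when $c<0$. For the rough kernel $t^{\alpha-1}/\Gamma(\alpha)$ with $\frac12<\alpha<1$, it is therefore mean reversion that destroys the turnpike property. No kernel that is a finite sum of exponentials shows the transition.

\paragraph{Method and scope.}
The quadratic control cost makes the optimal law a Gibbs measure. Section \ref{sec:gauss} shows that the ergodic value can be computed on a circle. Section \ref{sec:lattice} shows that complete monotonicity turns the control energy into a reflection positive interaction whose domain-wall energy is of order $\cH$. This is a discrete form of a Wiener--Hopf correspondence of Rogers \cite{Ro}.

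Section \ref{sec:turnpike} proves uniqueness by rotating three independent copies of the state into one another. Sections \ref{sec:contours} and \ref{sec:coex} prove coexistence by a multiscale Peierls argument in which Gaussian domination replaces the spin flip. This is why neither symmetry nor regular variation of the kernel is needed.

Unlike \cite{BdF}, we do not treat constrained controls or nonquadratic control costs. Our turnpike property concerns time averages.

\section{The stochastic optimal control problem}

\paragraph{Notations.}
We write $\|\cdot\|_1$ and $\|\cdot\|$ for the norms of $L^1(0,T;\R^d)$ and $L^2(0,T;\R^d)$. The Laplace transform of $f$ is $\hat f$, and $\Ent$ is relative entropy. Scalar operators act componentwise. Constants $C$ never depend on the horizon $T\ge1$, nor on the mesh $\delta$ introduced later. The main results that we quote are stated in the Appendix.

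\begin{hypothesis}\label{hyp}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The kernel $K\not\equiv0$ is completely monotone with $\int_0^1K^2<\infty$. Moreover $c\le0$ and $g>0$.
\item $\ell(x)=\frac12\gamma^2|x|^2+\ell_0(x)$ with $\gamma\ge0$ and $\gamma+\kappa>0$. The functions $\ell_0$ and $\phi$ are Lipschitz.
\item The curve $z$ is bounded, measurable and has a limit at infinity. This limit is zero if $K$ is integrable.
\end{enumerate}
\end{hypothesis}

A control consists of a filtered probability space, a Brownian motion $W$ and a progressively measurable process $u$ with $\E\|u\|^2<\infty$. We set $V_T=\inf_u\cJ_T(u)$.

\paragraph{Resolvents.}
By (A1), $\Phi=1/\hat K-c$ is a complete Bernstein function. Hence
\begin{equation}\label{eq:Phi}
\Phi(w)=w\big(L_0+\hat L(w)\big),\qquad L(t)=\int_{[0,\infty)}e^{-xt}\varrho(dx),\qquad L_0\ge0,\quad\int\frac{\varrho(dx)}{1+x}<\infty .
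\end{equation}
This defines the function $L$ in \eqref{eq:Theta}, and $L(\infty)=\Phi(0+)=\kappa$.

Again by (A1), $1/(\Phi+\gamma)$ is the Laplace transform of a completely monotone kernel $K_\gamma$. It solves $K_\gamma=K+(c-\gamma)K*K_\gamma$, so $K_\gamma\le K$. Its integral is $1/(\kappa+\gamma)$. Thus $K_\gamma\in L^1(0,\infty)\cap L^2(0,\infty)$. In terms of $v=u+\gamma y$, equation \eqref{eq:state} reads
\begin{equation}\label{eq:v}
y=z_\gamma+K_\gamma*(v\,dt+g\,dW),\qquad z_\gamma=z+(c-\gamma)K_\gamma*z .
\end{equation}

\paragraph{The turnpike property.}
An \emph{observable} is a function of a path of the form $f(y_t)=f(y(t+s_1),\dots,y(t+s_k))$, with $f$ Lipschitz and $0\le s_1<\dots<s_k$. We put
\[G_f(y)=\int_0^Tf(y_t)\,dt .\]
Paths on $[0,T]$ are extended by zero, except in the periodic models below, where they are extended periodically.

\begin{definition}
A family of controls $(u_T)$ is \emph{asymptotically optimal} if $\cJ_T(u_T)-V_T=o(T)$. A control on $[0,\infty)$ is \emph{ergodic optimal} if its restrictions form such a family.

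The \emph{turnpike property} holds if there is a stationary process $y^\infty$ such that
\[T^{-1}G_f(y^{u_T})\longrightarrow\E f(y^\infty_0)\quad\text{in }L^1\]
for every asymptotically optimal family and every observable $f$.
\end{definition}

\begin{lemma}\label{lem:reduce}
We have $V_T\le CT$. Controls of cost $O(T)$ satisfy $\E\|v\|^2+\E\|y\|^2=O(T)$. For such controls, replacing $(z,\phi)$ by $(0,0)$ and keeping $v$ fixed changes the cost and each $G_f(y)$ by $o(T)$.
\end{lemma}

\begin{proof}
By \eqref{eq:v}, $\E\|y\|^2+\E|y(T)|^2\le C(T+\E\|v\|^2)$. The choice $v=0$ gives the first claim. The second follows from
\[\tfrac12|v-\gamma y|^2+\tfrac12\gamma^2|y|^2\ge\tfrac14|v|^2\]
and the linear growth of $\ell_0$ and $\phi$. The function $z_\gamma$ is bounded and tends to $z(\infty)(\kappa+c)/(\kappa+\gamma)$, which is zero by Hypothesis \ref{hyp}(iii). So $\|z_\gamma\|^2=o(T)$, and the last claim follows from the Cauchy--Schwarz inequality.
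\end{proof}

From now on we may, and do, assume that $z=0$ and $\phi=0$.

\section{Gaussian representation of the ergodic value}\label{sec:gauss}

For an integral operator $A$ on $L^2(0,T)$ with $\|\gamma A\|\le1$, put
\[M=(1-\gamma A)^*(1-\gamma A)+\gamma^2A^*A,\qquad S=AM^{-1/2},\qquad X=gS\xi,\]
where $\xi$ is an $\R^d$-valued white noise. Note that $\frac12\le M\le5$. We use three choices of $A$:
\begin{itemize}
\item the \emph{causal} model, where $A$ is convolution with $K_\gamma$ on $[0,T]$;
\item the \emph{periodic} model, where $A$ is convolution with $\sum_{k\ge0}K_\gamma(\cdot+kT)$ on the circle of length $T$;
\item the \emph{block} model, where $[0,T]$ is cut at the multiples of $n$ and $A$ is the direct sum of the causal operators on the pieces.
\end{itemize}
Since $K_\gamma$ is nonincreasing, $\sum_{k\ge1}K_\gamma(t+kT)\le C/T$. So in each model the operator norm of $A$ and the $L^2$ norms of its rows $A(t,\cdot)$ are bounded by a constant. The same then holds for $S$.

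For a functional $G$ define
\[\cF_T(G)=-g^2\log\E e^{-G(X)/g^2},\]
and let $P_G$ be the probability measure with density proportional to $e^{-G(X)/g^2}$.

\begin{lemma}[Lipschitz functionals]\label{lem:lip}
Suppose that $g$, $\|S\|$ and the $L^2$ norms of the rows of $S$ are at most $C_0$. Suppose also that $|G(0)|\le C_0T$ and $|G(y)-G(y')|\le C_0\|y-y'\|_1$. Then, with $C=C(C_0,d)$:
\begin{enumerate}[label=(\roman*)]
\item $\big|\cF_T(G)-\inf_v\{G(Sv)+\frac12\|v\|^2\}\big|\le CgT$.
\item Under $P_G$ one can write $g\xi=g\xi_0+v$, where $\xi_0$ is a white noise and $\E\|v\|^2\le CT$. In particular $\E^{P_G}\|X\|^2\le CT$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (A2), $\cF_T(G)=\min_P\{\E^PG(X)+g^2\Ent(P)\}$, and the minimizer is $P_G$. Also $\E\|gS\xi_0\|_1\le CgT$. Deterministic shifts of the noise give the upper bound in (i).

Talagrand's inequality gives $g\xi=g\xi_0+v$ under $P_G$, with $\frac12\E\|v\|^2\le g^2\Ent(P_G)$. Hence
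\[\E\big[G(Sv)+\tfrac12\|v\|^2\big]\le\cF_T(G)+CgT .\]
This is the lower bound in (i). It also gives (ii), because $\cF_T(G)\le CT$ and $G(Sv)\ge-CT-C\sqrt T\|v\|$.
\end{proof}

The next proof uses approximation by finite-range moving averages, as in \cite{DV}.

\begin{lemma}[Boundary conditions]\label{lem:bc}
For every observable $f$, the limit $\cF(f)=\lim_{T\to\infty}T^{-1}\cF_T(G_f)$ exists. It is the same in the causal and periodic models.
\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,1)$ and a polynomial $Q$ with $|Q(x)-x^{-1/2}|\le\varepsilon$ on $[\frac12,5]$. Define $A'$ and $M'$ using the kernel $K_\gamma1_{[0,r]}$, and put $S'=A'Q(M')$. If $r$ and then $T$ are large enough, the operator norm and the row norms of $S-S'$ are at most $C\varepsilon$ in all three models.

The operator $S'$ has finite range. Its row at $t$ is therefore the same in the three models, unless $t$ is within a distance $r'=r'(\varepsilon)$ of $T$ or of a multiple of $n$. Let $B$ be the set of such $t$, with $r'$ enlarged to exceed $s_k$. Then $|B|\le Cr'T/n$ for $T\ge n$.

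Take two of the models, with fields $X$ and $\tilde X$ built from the same noise. Let $P$ be the Gibbs measure of either one. Lemma \ref{lem:lip}(ii) and the Cauchy--Schwarz inequality give
\[\E^P\|X-\tilde X\|_1+\E^P\int_B(|X|+|\tilde X|)\le C\big(\varepsilon+\sqrt{r'/n}\big)T .\]
The second term on the left also controls the effect of changing how paths are extended at a cut. Now use $P$ as a competitor in the variational problem of the other model. This shows that the two values of $\cF_T(G_f)$ differ by at most $C(\varepsilon+\sqrt{r'/n})T$.

In the block model, extend each piece by zero. By independence, its value is $\lfloor T/n\rfloor\cF_n(G_f)+O(n)$, with $\cF_n$ causal. Thus, for both the causal and the periodic model,
\[\limsup_{T\to\infty}\big|T^{-1}\cF_T(G_f)-n^{-1}\cF_n(G_f)\big|\le C\big(\varepsilon+\sqrt{r'/n}\big).\]
Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

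The function $s\mapsto\cF(\ell_0+sf)$ is concave. Its corners detect the failure of the turnpike property.

\begin{proposition}[Ergodic value]\label{prop:value}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $V_T/T\to\lambda(\ell):=\lambda_0+\cF(\ell_0)$, where $\lambda_0\in[0,Cg^2]$ does not depend on $\ell_0$.
\item Suppose that $s\mapsto\cF(\ell_0+sf)$ has derivative $\beta$ at $0$. Then $T^{-1}G_f(y^{u_T})\to\beta$ in $L^1$ for every asymptotically optimal family.
\item Let $f:\R^d\to\R$ be Lipschitz, and let $\beta$ be either one-sided derivative of $s\mapsto\lambda(\ell+sf)$ at $0$. There is an ergodic optimal control with $T^{-1}\int_0^Tf(y(t))\,dt\to\beta$ in $L^1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The uncontrolled state is $Y=gA_0\xi$, where $A_0=A(1-\gamma A)^{-1}$ and $A$ is causal. Let $P_T^*$ be the law of $Y$ tilted by $\exp(-g^{-2}\int_0^T\ell(Y))$. By (A2),
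\begin{equation}\label{eq:gibbs}
V_T=-g^2\log\E e^{-g^{-2}\int_0^T\ell(Y)},\qquad
\cJ_T(u)\ge V_T+g^2\Ent\big(\operatorname{Law}(y^u)\,|\,P_T^*\big),
\end{equation}
and the infimum $V_T$ is attained.

Tilting only by the quadratic part of $\ell$ gives a centered Gaussian law with covariance
\[g^2A_0(1+\gamma^2A_0^*A_0)^{-1}A_0^*=g^2SS^* .\]
Hence $V_T=V_T^0+\cF_T(G_{\ell_0})$, where $V_T^0\in[0,Cg^2T]$ is the value for $\ell_0=0$. Adding a deterministic function to $Y$ cannot increase $\E e^{-a\|Y\|^2}$ for $a\ge0$. Conditioning at time $T$ therefore gives $V^0_{T+T'}\ge V_T^0+V_{T'}^0$. So $V_T^0/T$ converges, and we call the limit $\lambda_0$.

(ii) Lemma \ref{lem:bc} and the inequality $e^{|x|}\le e^x+e^{-x}$ give
\[\limsup_{T\to\infty}\frac{g^2}T\log\E^{P_T^*}e^{s|G_f-\beta T|/g^2}\le o(s)\qquad(s\downarrow0).\]
By \eqref{eq:gibbs}, the law of $y^{u_T}$ has entropy $o(T)$ relative to $P_T^*$. The variational formula in (A2) then gives $\limsup_T\E|T^{-1}G_f(y^{u_T})-\beta|\le o(s)/s$.

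(iii) Choose points of differentiability $s_j\to0$ on the appropriate side of $0$. Apply (ii) to the optimal controls for $\ell+s_jf$, and let $j$ grow slowly with the horizon. We obtain an asymptotically optimal family $(u_k)$ for $\ell$ whose averages of $f$ tend to $\beta$.

Put $v_k=u_k+\gamma y^{u_k}$. For fixed $r$, the cost that $u_k$ incurs on $[k-r,k]$ is at most $\cJ_k(u_k)-V_{k-r}=o(k)$. As in Lemma \ref{lem:reduce}, this gives $\E\int_{k-r}^k|v_k|^2=o(k)$.

Place independent copies of $(v_k,W)$ on consecutive intervals of lengths $k=1,2,\dots$. Define $y$ by \eqref{eq:v} and set $u=v-\gamma y$. Let $\tilde y$ be the concatenation of the states $y^{u_k}$. Then $y-\tilde y$ is the part of the convolution that comes from earlier intervals.

At time $t$ after the start of an interval, the noise part of $y-\tilde y$ has variance at most $C\int_t^\infty K_\gamma^2$. Splitting $K_\gamma$ at $r$ shows that the drift part has expected squared norm at most $o(T)+CT(\int_r^\infty K_\gamma)^2$. Thus $\E\|y-\tilde y\|^2=o(T)$. The control $u$ therefore has the required cost and averages.
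\end{proof}

\section{Energy analysis on a periodic lattice}\label{sec:lattice}

Let $T$ and $1/\delta$ be integers and put $N=T/\delta$. We identify a function on $\Z_N$ with the step function equal to $y_i$ on $((i-1)\delta,i\delta]$.

We discretize the map from the state to the control by convolution quadrature \cite{Lu}. Set
\[a_k=\frac{L_0}\delta1_{k=0}+\int(1+\delta x)^{-k-1}\varrho(dx),\qquad\pi_k=a_{k-1}-a_k,\qquad(Dy)_i=a_0y_i-\sum_{k\ge1}\pi_ky_{i-k}.\]
Summing a geometric series shows that $a_0-\sum_k\pi_k\zeta^k=\Phi((1-\zeta)/\delta)$. Moreover $a_k\downarrow\kappa$ as $k\to\infty$, and $a_{\lfloor t/\delta\rfloor}\to L(t)$ as $\delta\to0$ for each $t>0$. Define
\[J_r=\delta\sum_{k\ge0}a_k(\pi_{k+r}-\pi_{k+r+1}),\qquad\cE(y)=\sum_{r\ge1}J_r\sum_{i\in\Z_N}|y_{i+r}-y_i|^2,\]
and let $\cE(\cdot,\cdot)$ be the associated bilinear form. Finally put
\[\chi(t)=\int_1^\infty L(s)L''(s+t)\,ds .\]

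\begin{lemma}[The control energy as an interaction]\label{lem:J}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\|Dy\|^2=\kappa^2\|y\|^2+\cE(y)$. The sequence $J_r$ is summable, and $J_r=\int_{[0,1)}x^{r-1}\mathsf m(dx)$ for a positive measure $\mathsf m$.
\item $J_r\ge\delta^2\chi((r+1)\delta)$. The function $\chi$ is nonincreasing and integrable, and it is strictly positive unless $L$ is constant. Moreover
\[\int_0^\infty\min(t,n)\chi(t)\,dt\ge\tfrac12\cH(n).\]
\item Let $\theta_i=\theta(i\delta)$, where $\theta$ is a trapezoid with height $1$, slopes $\pm1$ and a base of integer length $n\le T$. Then $\cE(\theta)\le C(1+\cH(n))$ for $\delta\le\delta_0(n)$, with $C$ independent of $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Summation by parts gives $J_r=\delta(a_0\pi_r-\sum_{k\ge1}\pi_k\pi_{k+r})$. So $-J_r/\delta$ is the $r$-th Fourier coefficient of the squared modulus of the symbol of $D$. This symbol equals $\kappa$ at $\zeta=1$. Therefore
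\begin{equation}\label{eq:symbol}
\Big|\Phi\Big(\frac{1-e^{-i\omega\delta}}\delta\Big)\Big|^2=\kappa^2+\frac2\delta\sum_{r\ge1}J_r(1-\cos r\delta\omega),
\end{equation}
which is the first claim. The representation of $J_r$ follows from
\begin{equation}\label{eq:second}
\pi_k-\pi_{k+1}=\frac{L_0}\delta1_{k=1}+\int(\delta x)^2(1+\delta x)^{-k-2}\varrho(dx).
\end{equation}

(ii) Since $1+\delta x\le e^{\delta x}$, we have $a_k\ge L((k+1)\delta)$. Likewise \eqref{eq:second} is at least $\delta^2L''((k+2)\delta)$. Both $L$ and $L''$ are nonincreasing, so comparing the sum with an integral gives the bound on $J_r$. The qualitative properties of $\chi$ follow from \eqref{eq:Phi}. Finally,
\[\int_0^\infty\min(t,n)\chi(t)\,dt=\int_1^\infty L(s)\big(L(s)-L(s+n)\big)ds\ge\frac12\int_1^\infty\big(L(s)^2-L(s+n)^2\big)ds=\frac12\cH(n+1).\]

(iii) Write $m=1/\delta$. We have $\delta\sum_i(\theta_{i+r}-\theta_i)^2\le2\min(1,r\delta)\min(r\delta,n)$. Hence
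\[\tfrac12\cE(\theta)\le\frac1\delta\sum_rJ_r\min\big(1,(r\delta)^2\big)+\sum_rJ_r\big(\min(r,nm)-\min(r,m)\big).\]
The first sum is bounded uniformly in $\delta$, as one sees by integrating \eqref{eq:symbol} over $\omega\in[0,1]$.

Telescoping gives $\sum_rJ_r\min(r,q)=\delta\sum_ka_k(a_k-a_{k+q})$. So the second sum equals $\delta\sum_ka_k(a_{k+m}-a_{k+nm})$. The terms with $k<m$ contribute at most $C$, because
\[a_m\le\delta\sum_{k<m}a_k\le2\delta\sum_ka_k(1-\delta/2)^k=4\Phi(1/2).\]
For $k\ge m$ we use $a_k(a_{k+m}-a_{k+nm})\le a_k^2-a_{k+nm}^2$. These terms contribute at most $\delta\sum_{m\le k<(n+1)m}(a_k^2-\kappa^2)$. As $\delta\to0$, this tends to $\cH(n+1)\le\cH(n)+C$.
\end{proof}

The \emph{lattice model} is defined by $A^\delta=(D+\gamma)^{-1}$ on step functions, and $A^\delta=0$ on their orthogonal complement. Its field $X$ has covariance $g^2(D^*D+\gamma^2)^{-1}$. By Lemma \ref{lem:J}(i), the law of $X$ under the Gibbs measure of $G_{\ell_0+sf}$ has Lebesgue density proportional to
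\begin{equation}\label{eq:lattice}
\exp\Big(-\frac1{g^2}\Big[\frac12\cE(y)+\int_0^TU(y(t))\,dt+sG_f(y)\Big]\Big).
\end{equation}

\begin{lemma}[Convergence]\label{lem:conv}
Lemma \ref{lem:lip} applies to the lattice model, uniformly in $\delta$. Fix $T$ and a functional $G$ as in that lemma. As $\delta\to0$, both $\cF_T(G)$ and the law of $X$ in $L^2$ under $P_G$ converge to those of the periodic model.
\end{lemma}

\begin{proof}
Write $K_\gamma(t)=\int e^{-xt}\mu(dx)$. The operator $(D+\gamma)^{-1}$ is the periodized convolution with $\delta k_j$, where $k_j=\int(1+\delta x)^{-j-1}\mu(dx)$.

The nonincreasing function $k^\delta(t)=k_{\lfloor t/\delta\rfloor}$ has the same integral as $K_\gamma$ and converges to it pointwise. It also satisfies
\[k^\delta(t)\le t^{-1}\hat K_\gamma(1/t)\le\frac2t\int_0^tK_\gamma .\]
The right side belongs to $L^2(0,\infty)$ by Hardy's inequality. This gives the uniform bounds, and $k^\delta\to K_\gamma$ in $L^1\cap L^2$.

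Since $\sum_{j\ge1}k^\delta(t+jT)\le C/T$, the periodizations converge in $L^2(0,T)$. So $A^\delta$ converges in Hilbert--Schmidt norm, and hence so does $S$. The weights $e^{-G(X)/g^2}$ are bounded in $L^2(\Omega)$, and the claim follows.
\end{proof}

\section{The turnpike theorem}\label{sec:turnpike}

\begin{theorem}[Turnpike]\label{thm:turnpike}
Let Hypothesis \ref{hyp} hold and let $\Theta=0$. Then $s\mapsto\cF(\ell_0+sf)$ is differentiable at $0$ for every observable $f$, and the turnpike property holds.
\end{theorem}

The proof balances energy against entropy, as in \cite{Th,SS,FVV}. Two paths cannot be exchanged abruptly at finite cost, and a transposition cannot be reached continuously by rotations. We therefore permute three copies cyclically. Adding the two senses of rotation to cancel the first-order term is a device of Pfister \cite{Pf}.

\begin{proof}
Suppose that the right derivative $\beta_-$ is smaller than the left derivative $\beta_+$. Fix $\beta\in(\beta_-,\beta_+)$, and put $Z_x=\int_{x-1}^xf(y_t)\,dt-\beta$ for $x\in\Z$. Let $q$ be an integer that bounds the times $s_1,\dots,s_k$ of the observable.

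\emph{Step 1: two stationary limits.}
Take $\varepsilon_l\downarrow0$. By Lemmas \ref{lem:bc} and \ref{lem:conv}, we can choose $T_l\to\infty$ and $\delta_l\to0$ so that the lattice value of $T_l^{-1}\cF_{T_l}(G_{\ell_0+sf})$ is within $\varepsilon_l^2$ of $\cF(\ell_0+sf)$ for $s=0,\pm\varepsilon_l$.

Let $P_l^\pm$ be the measure \eqref{eq:lattice} with $s=\mp\varepsilon_l$. These measures are translation invariant, so $\E|y_i|^2\le C$ by Lemma \ref{lem:lip}(ii). The derivative of $s\mapsto\cF_T(G_{\ell_0+sf})$ is the Gibbs mean of $G_f$. Concavity therefore gives
\[\liminf_l\E^{P_l^+}Z_1>0>\limsup_l\E^{P_l^-}Z_1 .\]
Along a subsequence, the laws of $(Z_x)_{x\in\Z}$ converge to stationary laws $\mu^+$ and $\mu^-$, with positive and negative mean respectively. By the ergodic theorem there is $j_0$ such that
\[p_0:=\mu^+\Big(\sum_{x=1-j}^0Z_x>0\ \ \forall j\ge j_0\Big)\cdot\mu^-\Big(\sum_{x=1}^jZ_x<0\ \ \forall j\ge j_0\Big)>0 .\]

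\emph{Step 2: a wall at a given place is unlikely.}
For $n\ge j_0$ consider the open event
\[\mathcal A=\Big\{\sum_{x=1-j}^0Z_x>0>\sum_{x=q+2}^{q+1+j}Z_x\ \text{ for all }j_0\le j\le n\Big\}.\]
For $j_0\le j\le n$, the event $\mathcal A$ is disjoint from its translate by $q+1+j$, because the two events give opposite signs to the same sum. Stationarity yields $P_l^+(\mathcal A)\le(q+1+j_0)/n$.

\emph{Step 3: creating a wall.}
Let $Y=(y^1,y^2,y^3)$ have law $P=P_l^+\otimes P_l^-\otimes P_l^-$. Let $\theta$ be the trapezoid with base $[q,n+2q+2]$. At each site $i$, rotate the triple $Y_i$ about the axis $(1,1,1)$ by the angle $\pm\frac{2\pi}3\theta_i$. Call the result $Y^\pm$ and its law $Q^\pm$.

Where $\theta=1$, the rotation is a cyclic permutation. There the first component of $Y^\pm$ is $y^2$ or $y^3$, and where $\theta=0$ it is $y^1$. Regard $\mathcal A$ as an event for the first component. Independence and weak convergence give $\liminf_lQ^\pm(\mathcal A)\ge p_0$.

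The rotations preserve Lebesgue measure. So $g^2\Ent(Q^\pm|P)$ is the expected increase of the total energy in \eqref{eq:lattice}. The sum of the three $U$-terms changes only on the two slopes of $\theta$, and by at most $C$ in expectation. The $f$-terms change by at most $C\varepsilon_ln$.

Let $Y_i^\perp$ be the component of $Y_i$ orthogonal to the axis. Then
\[\tfrac12\big[\cE(Y^+)+\cE(Y^-)\big]-\cE(Y)=2\sum_{r,i}J_r\Big(1-\cos\tfrac{2\pi}3(\theta_{i+r}-\theta_i)\Big)\langle Y_i^\perp,Y_{i+r}^\perp\rangle .\]
The expectation of this quantity is at most $C\cE(\theta)$. Both entropies are nonnegative, so Lemma \ref{lem:J}(iii) gives
\[\limsup_l\Ent(Q^+|P)\le C(1+\cH(n)).\]

\emph{Step 4: conclusion.}
We have $\Ent(Q^+|P)\ge Q^+(\mathcal A)\log(1/P(\mathcal A))-\log2$. Hence $p_0\log n\le C(1+\cH(n))$ for all large $n$. This contradicts $\Theta=0$, and differentiability follows.

By Proposition \ref{prop:value}(ii), each $T^{-1}G_f$ has a deterministic limit that is common to all asymptotically optimal families. The time-averaged finite-dimensional laws have bounded second moments by Lemma \ref{lem:reduce}. They therefore converge to a consistent and shift-invariant family of laws, which defines $y^\infty$.
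\end{proof}

\begin{remark}[Convex static costs]\label{rem:convex}
If $U$ is uniformly convex, the turnpike property holds whatever the value of $\Theta$. Indeed, \eqref{eq:lattice} with $s=0$ is then uniformly log-concave for the norm $\|\cdot\|$, and $G_f$ is $C\sqrt T$-Lipschitz for this norm. Gaussian concentration for such measures \cite{Led} gives
\[2\cF(\ell_0)-\cF(\ell_0+sf)-\cF(\ell_0-sf)\le Cs^2,\]
so there is no corner at $s=0$.
\end{remark}

\section{Contours}\label{sec:contours}

This section is deterministic. Let $(b_r)_{r\ge1}$ be nonnegative, nonincreasing and summable. Suppose that, for some $b_*>0$,
\begin{equation}\label{eq:b}
\sum_rb_r\min(r,n)\ge b_*(1+\log n)\qquad(n\ge1).
\end{equation}
Let $T$ be a power of two and let $\tau\in\{\pm1\}^{\Z_T}$. A \emph{bond} is a pair $(x,x+r)$ with $x\in\Z_T$ and $r\ge1$, and its weight is $b_r$. The bond is \emph{broken} if $\tau_x\ne\tau_{x+r}$. Let $\cB(\tau)$ be the total weight of the broken bonds.

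\begin{lemma}[Contour map]\label{lem:contour}
Fix $\varepsilon\in(0,\frac14]$. To each $\sigma\in\{\pm1\}^{\Z_T}$ that takes both values more than $\varepsilon T$ times, one can assign a configuration $\tau=\tau(\sigma)$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Among the broken bonds of $\tau$, those with an endpoint where $\sigma\ne\tau$ have total weight at most $54\varepsilon\cB(\tau)$.
\item The sum of $e^{-a\cB(\tau)}$ over the range of the map tends to $0$ as $a\to\infty$, uniformly in $T$.
\end{enumerate}
\end{lemma}

Counting contours scale by scale goes back to \cite{FS}. Peierls maps built from scale-dependent density thresholds are used in \cite{DHM}. The principle of Step 1, that single intervals bound the energy of every defect, also appears in \cite{WLCY}. Step 3 is an elementary case of the mesh completion bound of \cite{BDD}.

\begin{proof}
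\emph{Step 1: the energy controls all scales.}
Put
\[\omega(r)=\#\{x:\tau_x\ne\tau_{x+r}\},\qquad\Omega(s)=\max_{0\le r\le s}\omega(r),\qquad\Pi_s=\sum_{r=1}^s\omega(r),\qquad w_s=b_s-b_{s+1}.\]
Then $\cB(\tau)=\sum_sw_s\Pi_s$. The function $\Omega$ is nondecreasing, subadditive and eventually constant. For $r\le s$, average the inequality $\omega(r)\le\omega(r')+\omega(|r-r'|)$ over $1\le r'\le s$. This gives
\begin{equation}\label{eq:doubling}
\tfrac13s\,\Omega(s)\le\Pi_s\le s\,\Omega(s),\qquad\text{and hence}\qquad\Pi_{3s}\le27\,\Pi_s .
\end{equation}
Since $\Omega(t)\le(1+t/s)\Omega(s)$, the least concave majorant of $\Omega$ is at most $2\Omega$. This majorant has the form $\sum_nc_n\min(s,n)$ with $c_n\ge0$. By \eqref{eq:b},
\[\cB(\tau)\ge\frac16\sum_nc_n\sum_sw_s\,s\min(s,n)\ge\frac{b_*}6\sum_nc_n(1+\log n).\]
Also $\sum_{j\ge0}2^{-j}\min(2^j,n)\le3(1+\log n)$. Therefore
\begin{equation}\label{eq:N}
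\cB(\tau)\ge\frac{b_*}{18}\,\cN(\tau),\qquad\text{where}\quad\cN(\tau)=\sum_{j\ge0}2^{-j}\Omega(2^j).
\end{equation}

\emph{Step 2: construction.}
A dyadic arc of level $k$ has $2^k$ sites. Call it \emph{pure} if $\sigma$ takes its minority value on the arc at most $\varepsilon_k2^k$ times, where $\varepsilon_k=\varepsilon(1-2^{-k/2})$. Single sites are pure, and the whole circle is not. A partition into dyadic arcs is \emph{graded} if the levels of adjacent arcs differ by at most one.

Start from the trivial partition and repeat the following operation.
\begin{itemize}
\item If some arc is not pure, \emph{mark} it. Otherwise mark an arc of positive level that has a neighbor of the opposite majority sign. If no such arc exists, stop.
\item Let $I$ be the marked arc and $k$ its level. Let $I_1,\dots,I_m$, with $m\ge0$, be the maximal chain of consecutive arcs next to $I$ with levels $k+1,\dots,k+m$. Bisect $I$ and all of $I_1,\dots,I_m$.
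\end{itemize}
Such a chain can only lie on the side of $I$ away from its sibling, and the new partition is again graded. When the procedure stops, define $\tau$ on each arc to be the majority sign of $\sigma$.

\emph{Step 3: the number of bisections.}
Count the arcs that have one longer and one shorter neighbor. An operation destroys at least $m-1$ of them, namely $I_1,\dots,I_{m-1}$. It creates at most two, since each new arc has a sibling of equal length. The count starts at zero and stays nonnegative. So the total number of bisections is at most four times the number of marked arcs.

\emph{Step 4: the number of marked arcs.}
Let $I$ be a marked arc of level $k$, and put $u_k=\lceil\varepsilon(\sqrt2-1)2^{k/2}\rceil$.

Suppose first that $I$ was not pure. The final arcs inside $I$ have lower levels, so $\sigma\ne\tau$ on at most $\varepsilon_{k-1}2^k$ sites of $I$. Thus $\tau$ takes each value on $I$ more than $(\varepsilon_k-\varepsilon_{k-1})2^k$ times, and hence at least $u_k$ times.

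Otherwise $I$ was marked because of a neighbor $I'$, and both arcs were pure. Then $\tau$ takes each value on $I\cup I'$ at least $(1-2\varepsilon)2^{k-1}$ times, and again at least $u_k$ times.

An arc on which $\tau$ takes each value at least $s$ times contains at least $s^2$ broken bonds of length at most $2s$. To see this, slide a window of $2s$ sites along the arc. If some window is balanced, it contains $s^2$ such bonds. If none is, the same sign has a strict majority in every window, and each site of the other sign belongs to more than $s$ such bonds.

Let $n_k$ be the number of marked arcs of level $k$, and let $s_k$ be the largest power of two not exceeding $u_k$. At a given level, each site lies in at most five of the arcs $I$ or $I\cup I'$. Hence
\[n_k\le5\,\frac{\Pi_{2s_k}}{s_k^2}\le20\,\frac{\Omega(2s_k)}{2s_k}.\]
Each power of two equals $s_k$ for at most $C_\varepsilon$ values of $k$. So $\sum_kn_k\le C_\varepsilon\cN(\tau)$.

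By Step 3, $\tau$ is described by a binary tree with at most $C_\varepsilon\cN(\tau)$ internal nodes and a sign at each leaf. Thus at most $e^{C_\varepsilon n}$ configurations in the range satisfy $\cN(\tau)\le n$. The whole circle is marked, so $\tau$ is not constant and $\cN(\tau)\ge1$. Now \eqref{eq:N} gives (ii).

\emph{Step 5: proof of (i).}
Extend the configurations periodically to $\Z$. Let $I$ be a final arc that contains a site $x$ with $\sigma_x\ne\tau_x$. Then $I$ has positive level. Its two neighbors have the same sign as $I$ and length at least $|I|/2$. So if $x$ belongs to a broken bond of length at most $s$, then $|I|<2s$.

Let $\nu$ be the number of sites of the opposite sign within distance $s$ of $I$. At most $\varepsilon|I|\nu$ broken bonds of length at most $s$ have an endpoint in $I$ where $\sigma\ne\tau$. When $|I|<2s$, at least $|I|\nu$ broken bonds of length at most $3s$ have an endpoint in $I$.

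Summing over $I$, the bonds in (i) of length at most $s$ number at most $2\varepsilon\Pi_{3s}$. By \eqref{eq:doubling} this is at most $54\varepsilon\Pi_s$. Multiply by $w_s$ and sum over $s$.
\end{proof}

\section{Coexistence of optimal regimes}\label{sec:coex}

Let $\cM$ be the compact set of minimizers of the static cost $U$.

\begin{theorem}[Coexistence]\label{thm:coex}
Let Hypothesis \ref{hyp} hold and let $\Theta>0$. Suppose that, for a unit vector $p$, the set $\cM_p=\{\langle p,x\rangle:x\in\cM\}$ contains two points $a_-<a_+$ and no point between them.

Then for all sufficiently small $g$ there is $h_*=O(g)$ at which $\Lambda(h)=\lambda(\ell-h\langle p,\cdot\rangle)$ is not differentiable. The numbers $m_\pm=-\Lambda'(h_*\pm)$ satisfy
\[\limsup_{g\to0}m_-\le a_-<a_+\le\liminf_{g\to0}m_+ .\]
The cost $\ell-h_*\langle p,\cdot\rangle$ has two ergodic optimal controls, along which $T^{-1}\int_0^T\langle p,y(t)\rangle\,dt$ converges in $L^1$ to $m_-$ and to $m_+$ respectively.
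\end{theorem}

We show that the optimal mean avoids an interval for all small $h$. Deducing a transition from such a gap follows the scheme of \cite{KS}.

\begin{proof}
Put $\Delta=a_+-a_-$ and $R=\operatorname{diam}\cM_p$. Fix $\eta\in(0,\Delta/32]$ and set $\varepsilon=\eta/(8R)$. Write $U_h=U-h\langle p,\cdot\rangle$ and $W_h=U_h-\min U_h$. Let $T\ge2$ be a power of two, and let $P$ be the lattice measure \eqref{eq:lattice} with potential $U_h$ and $s=0$.

The energy $\frac12\cE+\int U_h$ is minimized by a constant. By Lemmas \ref{lem:lip}(i), \ref{lem:bc} and \ref{lem:conv} and Proposition \ref{prop:value}(i),
\begin{equation}\label{eq:static}
|\Lambda(h)-\min U_h|\le Cg\qquad(|h|\le1,\ g\le1).
\end{equation}

For $x\in\Z_T$ let $m_x=\int_{x-1}^x\langle p,y(t)\rangle\,dt$. Let $\tilde m_x$ be the smallest point of $\cM_p$ nearest to $m_x$, and put $e_x=|m_x-\tilde m_x|$. Set $\sigma_x=1$ if $\tilde m_x\ge a_+$, and $\sigma_x=-1$ otherwise.

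\emph{Step 1: block couplings.}
Let $b_r=\chi(r+1)$. Since $\Theta>0$, the function $L$ is not constant, so $b_1>0$. By Lemma \ref{lem:J}(ii),
\[\sum_rb_r\min(r,n)\ge\frac13\int_2^\infty\min(t,n)\chi(t)\,dt\ge\frac16\cH(n)-C .\]
Thus \eqref{eq:b} holds. Let $\bar y_x=\int_{x-1}^xy$. The same lemma and Jensen's inequality give
\begin{equation}\label{eq:blocks}
\sum_{r,x}b_r(m_x-m_{x+r})^2\le\cE(y),\qquad\chi(1)\sum_x\int_{x-1}^x|y-\bar y_x|^2\le\cE(y).
\end{equation}

\emph{Step 2: the blocks stay near the wells.}
Outside the $\eta/2$-neighborhood of $\cM$, the function $W_0$ is at least a positive multiple of $1+|\cdot|^2$. Hence there is $h_0=h_0(\eta)\in(0,1]$ such that $\dist(\cdot,\cM)\le\eta/2+C_\eta W_h$ for $|h|\le h_0$. Moreover
\[e_x\le\int_{x-1}^x\big(\dist(y,\cM)+|y-\bar y_x|\big).\]
Together with \eqref{eq:blocks}, this gives $t_0=t_0(\eta)\in(0,1]$ such that
\[t_0\sum_xe_x\le t_0\eta T+\tfrac12\cE(y)+\int_0^TW_h(y)\qquad\text{for all }y .\]

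The functional $\sum_xe_x$ is $1$-Lipschitz in $L^1$. Apply Lemma \ref{lem:lip}(i) with and without the term $-t_0\sum_xe_x$. For small $g$ we get
\begin{equation}\label{eq:global}
g^2\log\E^Pe^{t_0\sum_xe_x/g^2}\le t_0\eta T+CgT\le2t_0\eta T .
\end{equation}
By Lemma \ref{lem:J}(i), the chessboard estimate in (A3) applies. Combining it with Jensen's inequality, we obtain
\begin{equation}\label{eq:local}
g^2\log\E^Pe^{t_0\sum_x\rho_xe_x/g^2}\le2t_0\eta\sum_x\rho_x\qquad\text{for all deterministic }\rho_x\in[0,1].
\end{equation}

\emph{Step 3: the Peierls estimate.}
Fix $\tau$ in the range of the contour map, and write $\cB=\cB(\tau)$. Define the linear functional
\[\Xi(y)=\frac12\sum_{r,x}b_r(\tau_x-\tau_{x+r})(m_x-m_{x+r}).\]
The Cauchy--Schwarz inequality and \eqref{eq:blocks} give $\Xi(y)^2\le\cB\,\cE(y)$. So $\Xi=\cE(\psi,\cdot)$ for some $\psi$ with $\cE(\psi)\le\cB$. Gaussian domination, in (A3), then yields
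\[P\big(\Xi\ge\Delta\cB/4\big)\le e^{-\Delta^2\cB/(32g^2)} .\]

Let $\varpi_x$ be the total weight of the broken bonds with an endpoint at $x$. Then $\sum_x\varpi_x=2\cB$ and $\varpi_x\le\bar b:=2\sum_rb_r$. Use \eqref{eq:local} with $\rho=\varpi/\bar b$. Since $4\eta\le\Delta/8$, Markov's inequality gives
\[P\Big(\sum_x\varpi_xe_x\ge\Delta\cB/4\Big)\le e^{-t_0\Delta\cB/(8\bar bg^2)} .\]

Now suppose that $\tau(\sigma)=\tau$. Take a broken bond with endpoints $x,x'$, where $\tau_x=1$ and $\tau_{x'}=-1$. If $\sigma=\tau$ at both endpoints, then $m_x-m_{x'}+e_x+e_{x'}\ge\Delta$. In any case this quantity is at least $-R$. Lemma \ref{lem:contour}(i) therefore gives
\[\Xi+\sum_x\varpi_xe_x\ge(\Delta-108\varepsilon R)\,\cB\ge\tfrac12\Delta\cB .\]
So one of the two events above occurs. Hence
\[P\big(\tau(\sigma)=\tau\big)\le2e^{-c_1\cB(\tau)/g^2},\qquad c_1=c_1(\eta)>0 .\]

\emph{Step 4: the gap.}
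Sum over $\tau$ using Lemma \ref{lem:contour}(ii), and use \eqref{eq:global} once more. For $g\le g_0(\eta)$ and $|h|\le h_0$, the following holds with probability at least $\frac12$, uniformly in $T$ and $\delta$: one value of $\sigma$ occurs at most $\varepsilon T$ times, and $\sum_xe_x\le3\eta T$. On this event,
\[T^{-1}\sum_xm_x\notin\mathcal I:=(a_-+4\eta,\ a_+-4\eta).\]
Since $\mathcal I$ is open, Lemma \ref{lem:conv} shows that the mean lies in $\mathcal I$ with probability at most $\frac12$ in the periodic model too.

If $\Lambda$ is differentiable at $h$, then Lemma \ref{lem:bc} and Chernoff's bound show that this mean tends to $-\Lambda'(h)$ in probability as $T\to\infty$. Thus $-\Lambda'(h)\notin\mathcal I$ at every point of differentiability in $[-h_0,h_0]$.

\emph{Step 5: the jump.}
Concavity and \eqref{eq:static} give, at points of differentiability,
\[-\Lambda'(h)\ge a_+-Cg/h\quad(0<h\le1),\qquad-\Lambda'(h)\le a_-+Cg/|h|\quad(-1\le h<0).\]
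So the nondecreasing function $-\Lambda'$ passes the level $\frac12(a_-+a_+)\in\mathcal I$ at a point $h_*=O(g)$. For small $g$ this point lies in $(-h_0,h_0)$, and by Step 4 the function jumps over $\mathcal I$ there. In particular $h_*$ is unique and does not depend on $\eta$.

Letting $\eta\to0$ gives the bounds on $m_\pm$. Proposition \ref{prop:value}(iii) provides the two controls.
\end{proof}

\begin{corollary}[Sharp criterion]\label{cor:iff}
Fix $d$, and fix $K$ and $c$ as in Hypothesis \ref{hyp}. The turnpike property holds for all $g,\ell,\phi,z$ allowed by that hypothesis if and only if $\Theta=0$.

If $d=1$, $\Theta>0$ and $U$ is not convex, then for every sufficiently small $g$ the turnpike property fails for $\ell(x)-hx$, for some $h\in\R$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{thm:turnpike}. For necessity, apply Theorem \ref{thm:coex} to $\ell(x)=\frac12|x|^2-|x_1|$.

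For the last claim, let $U^{**}$ be the convex envelope of $U$. Take $x_0$ with $U(x_0)>U^{**}(x_0)$, and a subgradient $h_1$ of $U^{**}$ at $x_0$. Since $U$ grows superlinearly, $U(x)-h_1x$ has minimizers on both sides of $x_0$, while $x_0$ is not a minimizer. So Theorem \ref{thm:coex} applies to $\ell(x)-h_1x$.
\end{proof}

For $d\ge2$, a nonconvex set of minimizers can be connected. This case is covered by an infrared bound, under a stronger condition on the kernel.

\begin{theorem}[Arbitrary nonconvex static costs]\label{thm:transient}
Let Hypothesis \ref{hyp} hold, and suppose that
\begin{equation}\label{eq:transient}
\int_0^1\frac{d\omega}{|\Phi(i\omega)|^2-\kappa^2}<\infty .
\end{equation}
If $U$ is not convex, then for every sufficiently small $g$ there is $h\in\R^d$ such that the cost $\ell-\langle h,\cdot\rangle$ has two ergodic optimal controls with different long-run means of some coordinate of $y$.
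\end{theorem}

\begin{proof}
Define $\Lambda$, $U_h$ and $W_h$ as before, now for $h\in\R^d$. The constants below are locally uniform in $h$.

Put $\Psi(\omega)=|\Phi(i\omega)|^2-\kappa^2$. For $x\in[0,1)$ we have
\[\sum_{r\ge1}x^{r-1}(1-\cos r\vartheta)=\frac{1+x}{1-x}\cdot\frac{1-\cos\vartheta}{1-2x\cos\vartheta+x^2},\]
which increases with $\vartheta\in[0,\pi]$. Letting $\delta\to0$ in \eqref{eq:symbol} shows that $\Psi$ is nondecreasing on $(0,\infty)$. The function $1/\Psi$ is integrable at infinity because $K_\gamma\in L^1\cap L^2$.

Gaussian domination bounds the second moment of the normalized Fourier coefficient of $y$ at each frequency $\omega\in\frac{2\pi}T\Z\setminus\{0\}$. After letting $\delta\to0$, the bound is $dg^2/\Psi(\omega)$. So in the periodic model, with $\bar y=T^{-1}\int_0^Ty$,
\[T^{-1}\E\|y-\bar y\|^2\le\frac{dg^2}\pi\int_0^\infty\frac{d\omega}{\Psi(\omega)}\le Cg^2 .\]

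The function $W_h\wedge1$ is Lipschitz. Lemma \ref{lem:lip}(i), used as in \eqref{eq:global}, and Jensen's inequality give $\E\int_0^T(W_h\wedge1)(y)\le CgT$. Hence $\E(W_h\wedge1)(\bar y)\le Cg$. If $\Lambda$ is differentiable at $h$, then $\bar y\to-\nabla\Lambda(h)$ in probability, and so
\begin{equation}\label{eq:near}
(W_h\wedge1)\big(-\nabla\Lambda(h)\big)\le Cg .
\end{equation}

Choose $x_0$ with $U(x_0)>U^{**}(x_0)$. Then $W_h(x_0)\ge U(x_0)-U^{**}(x_0)>0$ for all $h$. The function $\min U_h+\langle h,x_0\rangle$ tends to $-\infty$ as $|h|\to\infty$. Estimate \eqref{eq:static} holds on bounded sets of $h\in\R^d$, by the same proof. So the concave function $\Lambda(h)+\langle h,x_0\rangle$ has a maximizer that stays bounded as $g\to0$.

Differentiability at this maximizer would give $-\nabla\Lambda(h)=x_0$, which contradicts \eqref{eq:near} for small $g$. Since $\Lambda$ is concave, one of its partial derivatives fails to exist there. Apply Proposition \ref{prop:value}(iii).
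\end{proof}

\section{The criterion for common kernels}

Write $I_K(t)=\int_0^tK$.

\begin{proposition}\label{prop:kernels}
Let $K$ and $c$ be as in Hypothesis \ref{hyp}. For $T\ge1$,
\[1+\cH(T)\asymp\begin{cases}
\int_0^\infty\min(t,T)K(t)\,dt&\text{if $K$ is integrable},\\[2pt]
T/I_K(T)&\text{if $K$ is not integrable and }c<0,\\[2pt]
1+\int_1^TI_K(t)^{-2}\,dt&\text{if $K$ is not integrable and }c=0.
\end{cases}\]
\end{proposition}

\begin{proof}
For a nonincreasing function $f\ge0$ we have $\hat f(1/T)\asymp\int_0^Tf$.

In the first two cases $\kappa>0$, so $L^2-\kappa^2\asymp L-\kappa$ on $[1,\infty)$. By \eqref{eq:Phi}, $1+\cH(T)\asymp1+T(\Phi(1/T)-\kappa)$. In the first case, $\Phi(1/T)-\kappa\asymp\int_0^\infty(1-e^{-t/T})K(t)\,dt$. In the second, $\Phi(1/T)-\kappa=1/\hat K(1/T)\asymp1/I_K(T)$.

In the third case $\kappa=0$, and \eqref{eq:Phi} gives $t^{-1}(L_0+\int_0^tL)\asymp1/I_K(t)$. The left side is at least $L(t)$. By Hardy's inequality, the integral of its square over $[1,T]$ is at most $C(1+\cH(T))$.
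\end{proof}

\begin{example}[Power laws]
Let $K(t)\asymp t^{-a}$ at infinity, with $a\ge0$. If $c=0$, then $\Theta>0$ exactly when $\frac12\le a\le2$. If $c<0$, then $\Theta>0$ exactly when $0<a\le2$. In particular, the logarithmic kernel $\log(1+1/t)$ has $\Theta>0$ for every $c\le0$.
\end{example}

\begin{example}[Riemann--Liouville kernels]
Let $K(t)=t^{\alpha-1}/\Gamma(\alpha)$ with $\frac12<\alpha<1$. Then $L(t)=t^{-\alpha}/\Gamma(1-\alpha)-c$.

For $c=0$ the function $\cH$ is bounded, and the turnpike property always holds. For $c<0$ we have $\cH(T)\asymp T^{1-\alpha}$ as $T\to\infty$, and
\[|\Phi(i\omega)|^2-\kappa^2=\omega^{2\alpha}+2|c|\,\omega^\alpha\cos(\pi\alpha/2)\qquad(\omega>0).\]
So \eqref{eq:transient} holds. In any dimension, every admissible cost with nonconvex $U$ then has a linear tilt with two optimal regimes at small noise. By Remark \ref{rem:convex}, no cost with uniformly convex $U$ does.
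\end{example}

\begin{example}[Gamma and finite-spectrum kernels]
Let $K(t)=t^{\alpha-1}e^{-\beta t}/\Gamma(\alpha)$ with $\frac12<\alpha<1$ and $\beta>0$, or let $K$ be a finite positive combination of decaying exponentials and possibly a constant. Then $\cH$ is bounded for every $c\le0$, and Theorem \ref{thm:turnpike} applies. Thus every multifactor approximation of the mean-reverting rough model has a unique optimal regime, even when the rough model has two.
\end{example}

\appendix
\section{Quoted results}

\paragraph{(A1) Completely monotone kernels \cite[Chapters 2, 6 and 7]{SSV}.}
The Stieltjes functions that vanish at infinity are exactly the Laplace transforms of locally integrable completely monotone functions. A nonzero function is a Stieltjes function if and only if its reciprocal is a complete Bernstein function. A function $\Phi$ is complete Bernstein if and only if $\Phi(w)/w$ is a Stieltjes function. Adding a nonnegative constant preserves the class of complete Bernstein functions.

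\paragraph{(A2) Entropy.}
The Gibbs variational formula states that
\[-\log\E^Pe^{-G}=\min_Q\{\E^QG+\Ent(Q|P)\}.\]
The excess of a competitor $Q$ over the minimum is its entropy relative to the tilted measure.

For an adapted drift $b$, the law of $W+\int_0^\cdot b$ has entropy at most $\frac12\E\|b\|^2$ relative to Wiener measure. Every law of finite entropy is obtained in this way with equality, on a suitable probability space. This is F\"ollmer's theorem; see \cite{Le}.

Talagrand's inequality \cite{Ta,Le} states that a law $Q$ of finite entropy relative to white noise is the law of $\xi_0+v$, where $\xi_0$ is a white noise and $\frac12\E\|v\|^2\le\Ent(Q)$.

\paragraph{(A3) Reflection positivity \cite{FILS}, \cite[Section 5]{Bi}.}
Let $N$ be even and let $J_r=\int_{[0,1)}x^{r-1}\mathsf m(dx)$ be summable. For $1\le i,j\le N/2$, the periodized coupling between the sites $i$ and $1-j$ is
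\[\int\frac{x^{i+j-2}+x^{N-i-j}}{1-x^N}\,\mathsf m(dx).\]
This matrix is positive semidefinite. Hence the probability measure proportional to $e^{-\cE(y)/(2g^2)}\prod_i\nu(dy_i)$, with $\nu$ a finite measure on $\R^d$, is reflection positive for reflections between sites. We use two consequences.

\emph{Gaussian domination.} For every $\psi:\Z_N\to\R^d$,
\[\E e^{\cE(\psi,y)/g^2}\le e^{\cE(\psi)/(2g^2)} .\]

\emph{Chessboard estimate.} Split $\Z_N$ into an even number $T$ of equal arcs, and let $\bar y_x$ be the average of $y$ on the $x$-th arc. For nonnegative measurable functions $F_x$,
\[\E\prod_xF_x(\bar y_x)\le\prod_x\Big(\E\prod_{x'}F_x(\bar y_{x'})\Big)^{1/T}.\]

\end{document}
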